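# The Randomness Needed to Embed Smooth Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baraniuk and Wakin showed that a random projection from $\mathbb R^N$ to $\mathbb R^M$ nearly preserves distances on a $K$-dimensional manifold of bounded volume and condition number. Their bound on $M$ contains a term $K\log N$, which later work removed for Gaussian and similar matrices. We show that this term cannot be removed from the number of *random bits*.

Fix $K$, the distortion, and a bound on the normalized volume that exceeds the value for a round sphere. Let $M<N$ be larger than a constant depending on these data. The smallest family of linear maps that contains a stable embedding of every such closed manifold has size of order
$$N/M\quad(K=1),\qquad (N/M)\log(eN/M)\quad(K=2),\qquad (N/M)^{K/2}\quad(K\ge3).$$
For $K\ne2$ the lower bound holds for arbitrary maps, even discontinuous ones. The examples are $C^2$-small perturbations of a round sphere.

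We also determine, up to an additive constant, the number of measurements at which the Johnson–Lindenstrauss inequality alone (with a small fixed constant in its exponent) forces a random orthoprojector to embed these manifolds. As $N\to\infty$, this number is bounded for curves, of order $\log\log N$ for surfaces, and of order $K\log N$ for $K\ge3$.

**Keywords.** Manifolds, random projections, derandomization, Johnson–Lindenstrauss lemma, reach, waist of the sphere.

**AMS Subject Classification.** 53A07, 57R40, 60B20, 68W20, 94A12.

## 1 Introduction

### 1.1 The cost of a nonadaptive embedding

A map $f:\mathbb R^N\to\mathbb R^M$ *$\epsilon$-embeds* a set $\mathcal M$ if
$$(1-\epsilon)\|x-y\|\le\|f(x)-f(y)\|\le(1+\epsilon)\|x-y\|\qquad\text{for all }x,y\in\mathcal M. \tag{1}$$
When $M<N$, no single map does this for every low-dimensional signal model. A nonadaptive method therefore fixes a family of maps and draws one of them at random.

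Such a method has two costs: the number $M$ of measurements, and the logarithm of the size of the family, which counts its random bits. For manifold models the first cost has been studied extensively. This paper determines the second.

### 1.2 Known embeddings

#### 1.2.1 Point clouds and subspaces

The Johnson–Lindenstrauss (JL) lemma rests on a concentration inequality for the length of one projected vector. By a net argument, the same inequality gives embeddings of subspaces and the Restricted Isometry Property (RIP) [2].

Small families of matrices can have the JL property [12, 13]. Kane, Meka and Nelson [12] achieve failure probability $\delta$ with $M=O(\epsilon^{-2}\log(1/\delta))$ using
$$O\big(\log N+\log(1/\delta)\log(\epsilon^{-1}\log(1/\delta))\big) \tag{2}$$
random bits. A $K$-dimensional subspace requires only $\delta=e^{-O(K)}$. For subspaces, then, the coefficient of $\log N$ in the number of bits does not depend on $K$.

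#### 1.2.2 Manifolds

Baraniuk and Wakin [3] applied the JL lemma to a fine sample of a manifold and its tangent spaces. Their proof uses only the lemma and the fact that an orthoprojector does not increase lengths. For fixed geometry, it needs on the order of $\epsilon^{-2}K\log N$ measurements. Yap, Wakin and Rozell [18] carried the argument over to structured matrices.

Multiscale arguments later removed $\log N$ for uniformly random orthoprojectors (Clarkson [5]), Gaussian matrices (Eftekhari and Wakin [7]) and subgaussian matrices (Dirksen [6]). Iwen, Schmidt and Tavakoli [11] proved lower bounds on $M$ in terms of volume and reach, and these do not involve $N$ either. Together, these results suggest that a well-conditioned manifold is no harder to embed than a bounded number of subspaces.

### 1.3 Contributions: Sharp bounds for universal families

We show that manifolds are harder in two respects.

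First, we find the order of the smallest family of linear maps that serves every manifold of given dimension and normalized volume (Theorems 3.1 and 3.2). About $N/M$ maps serve all round $K$-spheres. For $K\ge3$, about $(N/M)^{K/2}$ are needed for spheres that are only nearly round, even if the maps are nonlinear and the best one is selected after seeing the manifold. Conversely, some family of orthoprojectors of that order of size has the property that most of its members embed any given manifold. Dimension two is critical, and there the answer for linear maps has an extra logarithm.

Second, we determine what the two hypotheses used in [3] imply (Theorem 3.3). The term $K\log N$ is necessary for $K\ge3$, although it need not be multiplied by $\epsilon^{-2}$. It becomes $\log\log N$ for surfaces and disappears for curves. We know of no earlier lower bound of either kind that separates manifolds from subspaces.

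Several ingredients are borrowed. Hard instances built from disjoint bumps are standard in manifold estimation [1]. We treat nonlinear maps with Gromov's waist theorem [10, 15]. Replacing a distribution by a sample from it is the idea behind Newman's theorem [16]. Our passage from tangents to chords follows [3]. Our continuity estimate is a variant of the inequalities of Morrey [9, Chapter 7] and Brezis–Gallouët [4].

Section 2 collects geometric facts, and Section 3 states and proves the theorems. Section 4 gives two applications. Four lemmas are proved in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $B(x,R)$ for an open ball. The unit $K$-ball has volume $\omega_K$ and the unit $K$-sphere has volume $\sigma_K$. The letters $c,C$ denote positive absolute constants whose values may change. Throughout,
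$$r=\frac NM,\qquad \gamma=\gamma_K(r)=\begin{cases}1,&K=1,\\ \ln(er),&K=2,\\ r^{K/2-1},&K\ge3.\end{cases}$$

A *scaled orthoprojector* is a matrix $\Psi=\sqrt r\,\Phi$, where $\Phi$ is $M\times N$ with orthonormal rows. We call it *Haar* if $\Phi$ is uniformly distributed.

Manifolds are smooth, compact and without boundary. We write $d_{\mathcal M}$ for geodesic distance and $P_x$ for the orthogonal projection onto the tangent space $\mathrm{Tan}_x$.

### 2.2 Condition number and volume

The condition number of $\mathcal M$ is $1/\tau$, where $\tau$ is its reach. By [8, Theorem 4.18], $\tau$ is the largest number such that
$$\|(I-P_x)(y-x)\|\le\|y-x\|^2/(2\tau)\qquad\text{for all }x,y\in\mathcal M. \tag{3}$$

**Definition 2.1.** *For $\nu\ge1$, let $\mathfrak M(K,\nu)$ be the class of $K$-dimensional submanifolds of $\mathbb R^N$ whose normalized volume $\mathrm{vol}(\mathcal M)/(\sigma_K\tau^K)$ is at most $\nu$.*

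A round sphere has normalized volume $1$. The following facts come from [17, Propositions 6.1 and 6.3] and [3, Section 2.3].

**Lemma 2.1.** *Let $\mathcal M\in\mathfrak M(K,\nu)$ have $\tau=1$.*

*(a) The second fundamental form has norm at most $1$. Hence the derivative of $P_x$ along a unit speed curve has norm at most $1$ and rank at most $2K$.*

*(b) If $\|x-y\|\le1/2$, then $d_{\mathcal M}(x,y)\le2\|x-y\|$.*

*(c) For $0<t<1$ there is a geodesic $t$-net with at most $\nu(C/t)^K$ points.*

Let $U$ be the open ball of radius $1/16$ about the origin of $\mathbb R^K$.

**Lemma 2.2.** *Let $\tau=1$ and $x\in\mathcal M$, and identify $\mathrm{Tan}_x$ with $\mathbb R^K$. There is a smooth $2$-Lipschitz chart $\varphi:U\to\mathcal M$ such that $\varphi(P_x(y-x))=y$ for all $y\in\mathcal M\cap B(x,1/16)$.*

**Proof:** For $y,z\in\mathcal M\cap B(x,1/8)$, Lemma 2.1 gives $\|P_y-P_x\|\le1/4$. With (3), this gives $\|(I-P_x)(z-y)\|\le\|z-y\|/2$. So $\pi(y)=P_x(y-x)$ is a local diffeomorphism on this set and has a $2$-Lipschitz inverse. Its image is open. The part of the image in $U$ is also closed in $U$, by compactness and $\|y-x\|\le2\|\pi(y)\|$. Thus the image contains $U$, and we take $\varphi=\pi^{-1}$. $\square$

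### 2.3 Nearly round spheres

**Definition 2.2.** *Let $0<\eta\le1/4$. An $\eta$-round $K$-sphere is a set $(\mathrm{id}+F)(S)$, where $S\subset\mathbb R^N$ is a round $K$-sphere of radius $1$ and $F:\mathbb R^N\to\mathbb R^N$ is smooth with $\|F\|,\|\nabla F\|,\|\nabla^2F\|\le\eta$ everywhere.*

The map $\mathrm{id}+F$ changes distances by factors in $[1-\eta,1+\eta]$. By Taylor's theorem, it carries a chord of $S$ of length $t$ to a chord within $(1+2\eta)t^2/2$ of the new tangent space. By (3), an $\eta$-round sphere therefore has reach at least $(1-\eta)^2/(1+2\eta)$. Its volume is at most $(1+\eta)^K\sigma_K$, so it belongs to $\mathfrak M(K,e^{6\eta K})$.

## 3 Main Results

### 3.1 Theory

We begin with the lower bound.

**Theorem 3.1.** *Let $1\le K\le M<N$, $0<\eta\le1/4$ and $0<\Lambda<\infty$. Let $f_1,\dots,f_L:\mathbb R^N\to\mathbb R^M$ be arbitrary maps, and suppose that one of the following holds:*

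*(i) $L\le(c\eta)^Kr^{K/2}$;*

*(ii) $L<r$;*

*(iii) $K=2$, the maps are linear, and $L\le(c\eta)^2\,r\ln(er)$.*

*Then there is an $\eta$-round $K$-sphere that contains, for every $i$, distinct points $p,q$ with*
$$f_i(p)=f_i(q)\qquad\text{or}\qquad\|f_i(p)-f_i(q)\|>\Lambda\|p-q\|. \tag{4}$$
*If all the maps are continuous, the sphere can be chosen so that none of them is injective on it.*

**Proof:** See Section 3.2.

For the upper bounds, fix $\nu\ge1$ and $0<\epsilon,\rho<1$, and put
$$H=(2K/\epsilon)^K\,\nu/\rho .$$
This quantity does not depend on $N$ or $M$.

**Theorem 3.2.** *Suppose that $C\epsilon^{-2}\ln H\le M\le N$ and $L\ge H^Cr\gamma$. Let $\Psi_1,\dots,\Psi_L$ be independent Haar scaled orthoprojectors. With probability at least $1-e^{-N}$, the following holds simultaneously for all $\mathcal M\in\mathfrak M(K,\nu)$: at least $(1-\rho)L$ of the maps $\epsilon$-embed $\mathcal M$.*

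**Proof:** See Section 3.3.

Taking $\Lambda=2$ and $\eta=\min\{1/4,(\ln\nu)/(6K)\}$ in Theorem 3.1 gives the following.

**Corollary 3.1.** *Fix $K$, $\nu>1$, $\epsilon$ and $\rho$, and let $C\epsilon^{-2}\ln H\le M<N$. The smallest family of linear maps containing an $\epsilon$-embedding of every manifold in $\mathfrak M(K,\nu)$ has size $\Theta(r\gamma)$, with constants independent of $N$ and $M$. The order is the same if a fraction $1-\rho$ of the family must succeed on each manifold. For $K\ne2$, it is also the same if arbitrary maps are allowed.*

Call a random scaled orthoprojector $\Psi$, with any distribution, *$\kappa$-JL* if
$$\mathbb P\big(\big|\|\Psi v\|^2-1\big|>s\big)\le2e^{-\kappa s^2M}\qquad\text{for all unit }v\text{ and }0<s\le1. \tag{5}$$

**Theorem 3.3.** *(a) If $\kappa M\ge\ln\gamma+C\epsilon^{-2}\ln H$, then every $\kappa$-JL scaled orthoprojector $\epsilon$-embeds each $\mathcal M\in\mathfrak M(K,\nu)$ with probability at least $1-\rho$.*

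*(b) Let $0<\kappa\le10^{-3}$, $0<\eta\le1/4$ and $K\le M<N$. If $\kappa M\le\ln\gamma-K\ln(C/\eta)$, then there are a $\kappa$-JL scaled orthoprojector and a fixed $\eta$-round $K$-sphere on which it is noninjective with probability one.*

**Proof:** See Section 3.4.

In particular, fix $K$, $\nu>1$, $\epsilon$, $\rho$ and $\kappa\le10^{-3}$. As $N\to\infty$, the least $M$ for which the conclusion of (a) holds is
$$O(1)\quad(K=1),\qquad\frac{\ln\ln N}{\kappa}+O(1)\quad(K=2),\qquad\frac{K-2}{2\kappa}\ln\frac N{\ln N}+O(1)\quad(K\ge3).$$

### 3.2 Proof of Theorem 3.1

For a linear map of rank at most $M$, a typical direction lies within an angle of about $r^{-1/2}$ of the kernel. A bump of bounded curvature and radius about $r^{-1/2}$ can tilt a tangent through that angle. A $K$-sphere has room for about $r^{K/2}$ such bumps, so each map can be given its own.

Section 3.2.1 constructs and packs the bumps. Section 3.2.2 finds a substitute for the kernel when the map is nonlinear, and Section 3.2.3 combines the two.

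#### 3.2.1 Bumps

Fix a smooth radial function $\chi$ that equals $1$ on $B(0,1/2)$ and has compact support in $B(0,1)$, with a profile independent of $N$. For a unit vector $v$ and any vectors $a,w$, the *bump*
$$b(y)=\chi\Big(\frac{y-x}R\Big)\big(a+\langle y-x,v\rangle w\big)\quad\text{satisfies}\quad\|\nabla^2b\|\le C_1\Big(\frac{\|a\|}{R^2}+\frac{\|w\|}R\Big), \tag{6}$$
where $C_1\ge1$ is absolute. Our perturbations $F$ will be supported in disjoint balls of radius at most $1$. For such $F$, the bound $\|\nabla^2F\|\le\eta$ implies the other two bounds in Definition 2.2.

**Lemma 3.1.** *Let $Y_1,\dots,Y_L$ be subsets of a unit $K$-sphere, each of normalized measure at least $1/2$. If $\sum_i(2R_i)^K<1/2$, then there are $x_i\in Y_i$ such that the balls $B(x_i,R_i)$ are disjoint.*

**Proof:** A cap of angular radius $\theta\le\pi/2$ has measure at most $\sin^K\theta$, so a cap of Euclidean radius $t$ has measure at most $t^K$. Arrange the radii in decreasing order, and choose $x_i\in Y_i$ outside $\bigcup_{j<i}B(x_j,2R_j)$. $\square$

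#### 3.2.2 Bad directions

Call a pair of distinct points *bad* for a map $f$ if it satisfies (4). When all the maps are continuous we set $\Lambda=\infty$, so that bad pairs are collisions.

Let $Z(x)$ be the set of limits of $(q_n-p_n)/\|q_n-p_n\|$ over sequences of bad pairs with $p_n,q_n\to x$. For a unit vector $v$, put
$$\delta(x,v)=\min\{2,\operatorname{dist}(v,Z(x))\}.$$
The set $\{(x,u):u\in Z(x)\}$ is closed. Hence $\delta$ is lower semicontinuous, whatever $f$ is.

**Lemma 3.2.** *(a) If $\Lambda<\infty$ and $f$ is continuous on no neighborhood of $x$, then $Z(x)$ contains every unit vector.*

*(b) For every $x$, a uniformly random unit vector $v\in\mathbb R^N$ satisfies $(\mathbb E\,\delta(x,v)^K)^{1/K}\le\pi\sqrt{3/r}$.*

**Proof:** See Appendix A.

**Lemma 3.3.** *Let $v$ be a unit tangent at $x$ to a round unit sphere $S$. Suppose that $\delta(x,v)\le h$ with $0<h<1$, and let $R=4C_1h/\eta$. There is a bump $b$ supported in $B(x,R)$, with $\|\nabla^2b\|\le\eta$, such that $\mathrm{id}+b$ maps two points of $S\cap B(x,R)$ to a bad pair.*

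**Proof:** There are bad pairs $(p,q)$ arbitrarily near $x$ whose direction $u=(q-p)/\|q-p\|$ satisfies $\|u-v\|\le2h$. Follow the great circle from $x$ in direction $v$ to the point $x'$ with $\|x'-x\|=\|q-p\|$, and put $v'=(x'-x)/\|x'-x\|$. If the pair is near enough to $x$, then $\|v'-v\|\le h$, $\|x'-x\|<R/2$ and $\|p-x\|\le hR$. Take
$$b(y)=\chi\Big(\frac{y-x}R\Big)\big(p-x+\langle y-x,v'\rangle(u-v')\big).$$
Then $\mathrm{id}+b$ maps $x$ to $p$ and $x'$ to $q$, and (6) gives $\|\nabla^2b\|\le4C_1h/R=\eta$. $\square$

#### 3.2.3 Synthesis

*Case (i).* Let $S$ be the unit sphere of a uniformly random $(K+1)$-dimensional subspace. Choose $x$ uniformly on $S$, and choose $v$ uniformly among the unit tangents at $x$.

Given $x$ alone, $v$ is uniform on the unit sphere of $x^\perp$. It can be generated by projecting a uniform unit vector $v^*$ onto $x^\perp$ and normalizing, and then $\|v-v^*\|\le\sqrt2\,|\langle v^*,x\rangle|$. The $L^K$ norm of $\langle v^*,x\rangle$ is at most $\sqrt{3/r}$, by (11) in Appendix A.

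Let $\delta_i$ be the function $\delta$ for the map $f_i$. It is $1$-Lipschitz in its second argument, so Lemma 3.2 gives
$$\big(\mathbb E\,\delta_i(x,v)^K\big)^{1/K}\le(\pi+\sqrt2)\sqrt{3/r}\le8/\sqrt r.$$
We may therefore fix $S$ so that $\sum_i\mathbb E_{x,v}\delta_i^K\le L(8/\sqrt r)^K$. Define
$$h_i^K=2\,\mathbb E_{x,v}\delta_i^K+r^{-K/2},\qquad R_i=4C_1h_i/\eta.$$
If $c$ is small enough, then
$$\sum_i(2R_i)^K\le3L\Big(\frac{64C_1}{\eta\sqrt r}\Big)^K<\frac12.$$
In particular $h_i,R_i<1$.

Let $Y_i$ be the set of $x\in S$ having a unit tangent $v$ with $\delta_i(x,v)\le h_i$. It is closed, and by Markov's inequality its measure is at least $1/2$. Lemma 3.1 provides disjoint balls, and Lemma 3.3 provides a bump in each. The sum of these bumps is the required $F$.

*Case (ii).* By shrinking a ball at most $L$ times, we find an open ball $B$ such that each $f_i$ is either continuous on $B$ or continuous on no nonempty open subset of $B$.

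The maps of the first kind together have at most $LM\le N-1$ coordinates. The Borsuk–Ulam theorem, applied to a small sphere in $B$, gives distinct nearby points $p,q\in B$ that all of these maps identify. Let $S$ be a round unit $K$-sphere through $p$ and $q$.

Give each map of the second kind its own point of $S\cap B\setminus\{p,q\}$. By Lemma 3.2(a), Lemma 3.3 applies at that point with arbitrarily small $h$. We can thus choose the bumps to have disjoint supports that avoid $p$ and $q$.

*Case (iii).* Disjoint bumps handle only about $r$ maps on a surface. The extra logarithm comes from spreading each bump over many scales, and letting bumps overlap when they point in nearly orthogonal directions.

**Lemma 3.4.** *There is an absolute constant $r_0$ with the following property. If $r\ge r_0$ and $r\le L\le(c\eta)^2r\ln(er)$, then for any $L$ linear maps $\mathbb R^N\to\mathbb R^M$ there is an $\eta$-round $2$-sphere on which none is injective.*

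**Proof:** See Appendix B.

Decrease $c$ so that $c^2\ln(er_0)<1$. Every instance of (iii) not covered by Lemma 3.4 then falls under (ii). $\square$

### 3.3 Proof of Theorem 3.2

We first give a deterministic criterion for an embedding. It combines an integral bound on the projected curvature with a set of test vectors whose size does not depend on $N$. We then verify the criterion for most members of a random family.

Since the maps are linear, we may rescale $\mathcal M$ so that $\tau=1$. Because $H\ge2^K$, factors $C^K$ can be absorbed into $H^C$.

#### 3.3.1 Projected tangent spaces

Let $C_2\ge17$ be an absolute constant, to be fixed in Section 3.3.3, and set
$$\alpha=C_2(\nu/\rho)^{1/(2K)},\qquad h=\Big(\frac{\epsilon}{720K\alpha}\Big)^2,\qquad\ell=h\gamma^{-1/K}.$$
Then $h^{-K}\le H^C$ and $\ell^{-K}\le H^C\gamma$.

Take the charts of Lemma 2.2 centered at the points of a geodesic $1/32$-net. There are at most $C^K\nu$ of them. In each chart, define
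$$T(a)=P_{\varphi(a)},\qquad\Theta(a)=\frac1{3K}\big[\partial_1T(a)\ \cdots\ \partial_KT(a)\big].$$
Each block $\partial_kT$ has norm at most $2$ and rank at most $2K$, so $\|\Theta(a)\|_F\le1$. For a scaled orthoprojector $\Psi$, put
$$g(a)=\|\Psi\Theta(a)\|_F\le\sqrt r.$$

Call $\Psi$ *tame* if, in every chart, $g=g_1+g_2$ for nonnegative measurable functions satisfying
$$\int_Ug_1^{2K}\le\omega_K\alpha^{2K},\qquad\frac1{|D|}\int_Dg_2^2\le\alpha^2\quad\text{for all balls }D\subset U\text{ of radius at least }\ell. \tag{7}$$

**Lemma 3.5.** *If $\Psi$ is tame and $d_{\mathcal M}(x,y)\le h$, then $\|\Psi(P_x-P_y)\|\le\epsilon/10$.*

**Proof:** See Appendix C.

#### 3.3.2 From tangents to chords

Let $X$ be a geodesic $\lambda$-net, where $\lambda=\epsilon h/100$. Let $\mathcal T$ consist of the normalized differences of distinct points of $X$, together with a $1/4$-net of the unit sphere of $\mathrm{Tan}_x$ for each $x\in X$. By Lemma 2.1(c), we can arrange that $\#\mathcal T\le H^C$.

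**Lemma 3.6.** *If $\Psi$ is tame and $\big|\|\Psi v\|^2-1\big|\le\epsilon/20$ for all $v\in\mathcal T$, then $\Psi$ $\epsilon$-embeds $\mathcal M$.*

**Proof:** The norm of a quadratic form is at most twice its largest absolute value on a $1/4$-net. Hence $\big|\|\Psi w\|-\|w\|\big|\le\epsilon\|w\|/10$ for all $x\in X$ and $w\in\mathrm{Tan}_x$.

First suppose that $d=d_{\mathcal M}(y,z)\le h/2$. Let $\zeta$ be a shortest unit speed geodesic from $y$ to $z$. Choose $x\in X$ within geodesic distance $\lambda$ of $y$, and put $w=P_x(z-y)$. Then
$$z-y-w=\int_0^d(P_{\zeta(t)}-P_x)\zeta'(t)\,dt.$$
By Lemmas 2.1(a) and 3.5, both this vector and its image under $\Psi$ have norm at most $\epsilon d/10$. Consequently
$$\big|\|\Psi(z-y)\|-\|z-y\|\big|\le3\epsilon d/10\le\epsilon\|z-y\|.$$

Otherwise $\|z-y\|>h/4$, by Lemma 2.1(b). Choose $y',z'\in X$ within geodesic distance $\lambda$ of $y,z$. The first case gives $\|\Psi(y-y')\|,\|\Psi(z-z')\|\le2\lambda$. Comparison with $z'-y'$ then yields
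$$\big|\|\Psi(z-y)\|-\|z-y\|\big|\le7\lambda+\epsilon\|z-y\|/20\le\epsilon\|z-y\|.\qquad\square$$

#### 3.3.3 Sampling the family

The event in the next lemma does not refer to any manifold. This is why one family serves all of them.

**Lemma 3.7.** *Let $\Psi_1,\dots,\Psi_L$ be independent Haar scaled orthoprojectors, and let $K\le M$. With probability at least $1-e^{-N}$, both of the following hold.*

*(a) For every unit vector $v$ and every $0<s\le1$,*
$$\frac1L\#\big\{i:\big|\|\Psi_iv\|^2-1\big|>s\big\}\le6e^{-s^2M/200}+\frac{400\,r}{s^2L}. \tag{8}$$

*(b) For every matrix $\Theta$ with $N$ rows and $\|\Theta\|_F\le1$, the decreasing rearrangement $t_1\ge\dots\ge t_L$ of the numbers $\|\Psi_i\Theta\|_F$ satisfies*
$$\sum_{m\le m_0}t_m^2\le40r,\qquad\frac1L\sum_{m>m_0}t_m^{2K}\le4\cdot80^K, \tag{9}$$
*where $m_0$ depends only on $L,M,N$.*

**Proof:** See Appendix D.

The hypothesis of Theorem 3.2 implies $M\ge K$. Assume (8) and (9), and fix $\mathcal M$.

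At each point $a$ of each chart, rank the numbers $\|\Psi_i\Theta(a)\|_F$, breaking ties by index. For the $m_0$ largest, let $g_{2,i}(a)$ be this number and let $g_{1,i}(a)=0$. For the others, do the reverse. Integrating (9) gives
$$\frac1L\sum_i\sum_{\text{charts}}\int_Ug_{1,i}^{2K}\le C^K\nu\omega_K,\qquad\frac1L\sum_i\sum_{\text{charts}}\int_Ug_{2,i}^2\le C^K\nu\omega_K\,\frac rL.$$

We now discard three sets of indices, each of size at most $\rho L/3$.

- If $C_2$ is large enough, Markov's inequality gives the first condition in (7) outside one such set.
- Since $L\ge H^Cr\gamma$, outside a second set we have $\int_Ug_{2,i}^2\le\omega_K\ell^K$ in every chart. This implies the second condition in (7).
- Apply (8) with $s=\epsilon/20$ and sum over $\mathcal T$. By the hypotheses on $M$ and $L$, at most $\rho L/3$ of the maps fail on some test vector.

Lemma 3.6 applies to all the remaining maps. $\square$

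### 3.4 Proof of Theorem 3.3

*Part (a).* Partition each chart domain $U$ into cells using a grid of cubes of diameter $\ell/K$. There are at most $H^C\gamma$ cells in total. We claim that each cell $\Omega$ satisfies
$$\mathbb P\Big(\int_\Omega g^2>96|\Omega|\Big)\le48e^{-\kappa M}. \tag{10}$$

We use the Gaussian averaging familiar from the Minlos–Sazonov theorem. Let $\xi$ be a centered Gaussian vector, independent of $\Psi$, with covariance $\int_\Omega\Theta\Theta^{\mathsf T}$. Then
$$\mathbb E\|\xi\|^2\le|\Omega|,\qquad\mathbb E_\xi\|\Psi\xi\|^2=\int_\Omega g^2,\qquad\mathbb E_\xi\|\Psi\xi\|^4\le3\Big(\int_\Omega g^2\Big)^2.$$
Fix $\Psi$ in the event in (10). The Paley–Zygmund inequality gives $\|\Psi\xi\|^2>48|\Omega|$ with probability at least $1/12$. Markov's inequality gives $\|\xi\|^2>24|\Omega|$ with probability at most $1/24$. So $\|\Psi\xi\|^2>2\|\xi\|^2$ with probability at least $1/24$. For each fixed $\xi$, the latter event has probability at most $2e^{-\kappa M}$, by (5). Fubini's theorem proves (10).

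Suppose that no cell violates the bound. The cells meeting a ball $D\subset U$ of radius $s\ge\ell$ lie in the concentric ball of radius $s(1+1/K)$. The mean of $g^2$ over $D$ is therefore at most $96e\le\alpha^2$, and $\Psi$ is tame with $g_1=0$. By Lemma 3.6, the failure probability is at most
$$48H^C\gamma e^{-\kappa M}+2H^Ce^{-\kappa\epsilon^2M/400}\le\rho.$$

*Part (b).* Let $L=\lceil500re^{\kappa M}\rceil$. Fix a family satisfying (8), and let $\Psi$ be a uniformly random member of it.

To verify (5), put $y=\kappa s^2M$. We may assume $y\ge\ln2$, since otherwise (5) is trivial. The first term in (8) is then at most $6e^{-5y}\le e^{-y}$. The function $e^y/y$ is convex, so for $\ln2\le y\le\kappa M$,
$$\frac{e^y}{s^2}=\kappa M\frac{e^y}y\le\max\Big\{\frac{2\kappa M}{\ln2},\,e^{\kappa M}\Big\}\le\frac54e^{\kappa M}.$$
The second term in (8) is thus also at most $e^{-y}$, and $\Psi$ is $\kappa$-JL.

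The hypothesis on $M$ gives $L\le(c\eta)^Kr\gamma$. Theorem 3.1 now supplies a sphere on which no member of the family is injective. $\square$

### 3.5 Remarks

1. The chords of a round $K$-sphere lie in a $(K+1)$-dimensional subspace. By (8) and a net argument, $O(r)$ maps serve all round spheres, with $M$ and the constants as in Corollary 3.1. The factor $\gamma$ appears as soon as perturbations of any fixed positive $C^2$ size are allowed.

2. Theorem 3.3(b) is consistent with [5, 6, 7]. The matrices studied there obey strong tail bounds for arbitrarily large deviations, whereas (5) concerns only $s\le1$. That range suffices for point clouds, subspaces and the RIP [2].

3. For $K=2$ and nonlinear maps, we show only that the smallest family has size between $r$ and $O(r\ln(er))$.

4. The families in Theorem 3.2 are not explicit, and we have not optimized the dependence of $H$ on $K$, $\nu$ and $\epsilon$.

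## 4 Stylized Applications

### 4.1 Pseudorandom measurements

A sensing device may generate its measurement matrix from a short seed. One might expect a generator designed for the JL lemma to embed manifolds once its failure probability $\delta$ is small enough in terms of the geometry.

Theorem 3.1 shows that this is false. For fixed $\epsilon$ and $\delta$, a generator with seed length (2) produces at most $N^C$ matrices when $N$ is large. If $K>2C$, then for large $N$ there is a nearly round $K$-sphere on which every seed assigns identical measurements to some two distinct signals. No decoder can recover both signals. A generator for manifold models needs a seed in which the coefficient of $\log_2N$ is at least $K/2$.

### 4.2 Learned encoders

Suppose that a learning algorithm sees the whole manifold and outputs a $b$-bit description of an encoder $\mathbb R^N\to\mathbb R^M$, in a language fixed in advance. The encoder may be linear, a neural network, or any other map.

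If the encoder must satisfy (1) on every $1/4$-round $K$-sphere, Theorem 3.1(i) gives
$$b\ge\frac K2\log_2\frac NM-CK.$$
For $K\ge3$ and $M$ as in Theorem 3.2, a linear encoder selected by $\frac K2\log_2(N/M)+O(\log H)$ coin tosses succeeds with probability at least $1-\rho$. Measured by worst-case description length, nonlinearity and full knowledge of the manifold together save only a number of bits that is bounded independently of $N$.

## A Proof of Lemma 3.2

(a) Suppose that a unit vector $v$ is not in $Z(x)$. Then there is a ball $B$ about $x$ containing no bad pair whose direction lies in a certain neighborhood of $v$.

Let $y_n\to y\in B$, and put $z=y+tv\in B$ for small $t>0$. The pair $(y,z)$ is not bad, and neither is $(y_n,z)$ for large $n$. Hence $\limsup_n\|f(y_n)-f(y)\|\le2\Lambda t$. Letting $t\to0$ shows that $f$ is continuous on $B$, a contradiction.

(b) By (a), we may assume that $f$ is continuous near $x$. We use the following theorem of Gromov [10], which is proved in full in [15, Theorem 1].

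> Let $M\le N-1$. Every continuous map $S^{N-1}\to\mathbb R^M$ has a fiber whose geodesic $\theta$-neighborhood, for every $\theta>0$, has at least the measure of the $\theta$-neighborhood of an equatorial sphere $S^{N-1-M}$.

For small $t>0$, let $Z_t$ be such a fiber of the map $u\mapsto f(x+tu)$. Put $\beta^2=v_1^2+\dots+v_M^2$. The geodesic distance from $v$ to the equator $\{\beta=0\}$ is $\arcsin\beta\le\pi\beta/2$. Since $K\le M$,
$$\mathbb E\beta^{2K}=\prod_{j=0}^{K-1}\frac{M+2j}{N+2j}\le(3/r)^K. \tag{11}$$
It follows that $d_t(v)=\operatorname{dist}(v,Z_t)+\operatorname{dist}(-v,Z_t)$ has $L^K$ norm at most $\pi\sqrt{3/r}$.

Let $u_+,u_-\in Z_t$ be nearest to $v$ and $-v$, respectively. Then $\|(u_+-u_-)/2-v\|\le d_t(v)/2$. If $d_t(v)<2$, the points $x+tu_-$ and $x+tu_+$ are distinct, and they form a bad pair whose direction is within $d_t(v)$ of $v$. Therefore $\delta(x,v)\le\liminf_nd_{1/n}(v)$, and Fatou's lemma completes the proof. $\square$

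## B Proof of Lemma 3.4

Put $J=\lfloor\frac18\log_4r\rfloor$ and $n=4^J\le r^{1/8}$. For $r\ge r_0$, the integer $J$ is at least a fixed positive multiple of $\ln(er)$.

**Choosing the sphere.** Let $\Pi_i$ be the orthogonal projection onto $(\ker f_i)^\perp$. The trace of $\sum_i\Pi_i$ is at most $LM$. Its eigenvectors with eigenvalue at most $2L/r$ therefore span a subspace $W$ of dimension at least $N/2$, and
$$\sum_i\|\Pi_iw\|^2\le(2L/r)\|w\|^2\qquad(w\in W). \tag{12}$$

Let $A_i$ be the compression of $\Pi_i$ to $W$, and let $Q_i$ be its spectral projection for the eigenvalues that are at least $1/J$. Then
$$\|Q_iw\|^2\le J\|\Pi_iw\|^2\qquad(w\in W). \tag{13}$$
The operator $\Gamma_i=Q_i+JA_i(I-Q_i)$ on $W$ has rank at most $M$ and eigenvalues in $[0,1]$. It satisfies
$$\langle w,\Gamma_iw\rangle=\|Q_iw\|^2+J\|\Pi_i(w-Q_iw)\|^2.$$

For a uniformly random orthonormal triple $u_1,u_2,u_3$ in $W$, define $s_i>0$ by
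$$s_i^2=\frac1r+\sum_{k=1}^3\langle u_k,\Gamma_iu_k\rangle.$$
We have $\mathbb E\langle u_k,\Gamma_iu_k\rangle^2\le3(\operatorname{tr}\Gamma_i/\dim W)^2\le12/r^2$, and hence $\mathbb Es_i^4\le144/r^2$. Fix a triple with $\sum_is_i^4\le144L/r^2$. Then
$$\sum_is_i^2\le12L/r,\qquad\max_is_i^2\le12\sqrt L/r. \tag{14}$$
Let $E$ be the span of the triple and $S$ its unit sphere. Every unit vector $v\in E$ satisfies
$$\|Q_iv\|\le s_i,\qquad\|\Pi_i(v-Q_iv)\|\le s_i/\sqrt J. \tag{15}$$

**Grouping the maps.** For $j\ne i$, draw an arrow from $i$ to $j$ if
$$\sum_k\|\Pi_jQ_iu_k\|^2>\frac{s_i^2}{n^2J}.$$
By (12), every out-degree is at most $2n^2JL/r$. Each subgraph of the underlying graph thus has a vertex of degree at most $4n^2JL/r$. Since $L\ge r$, the graph has a proper coloring with at most $5n^2JL/r$ colors.

If $i\ne j$ have the same color and $v,v'\in E$ are unit vectors, then
$$\|\Pi_jQ_iv\|\le\frac{s_i}{n\sqrt J},\qquad|\langle Q_iv,Q_jv'\rangle|\le\|Q_jQ_iv\|\,s_j\le\frac{s_is_j}n. \tag{16}$$
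The last step uses (13).

Sort each color class by decreasing $s_i$ and cut it into consecutive groups of size $n$, allowing the last group to be smaller. For a group $G$, let $s_G=\max_{i\in G}s_i$. Unless $G$ is first in its class, $ns_G^2$ is at most the sum of $s_i^2$ over the preceding group. Hence (14) gives
$$\sum_Gns_G^2\le\frac{12L}r\Big(1+\frac{5n^3J\sqrt L}r\Big)\le\frac{13L}r \tag{17}$$
for $r\ge r_0$, because $n^3\le r^{3/8}$ and $L\le r\ln(er)$.

For a large absolute constant $C_3$, set
$$d_G=\frac{C_3s_G}{\eta\sqrt J},\qquad R_G=2^{J+1}d_G.$$
By (17), $\sum_G(2R_G)^2\le208C_3^2L/(\eta^2Jr)$. This is less than $1/2$ if $c$ is chosen small enough after $C_3$. Lemma 3.1 gives disjoint balls $B(x_G,R_G)$ centered on $S$, so we can treat each group separately.

**Tilting the tangents.** Fix $G$, and write $s=s_G$ and $d=d_G$. In the plane tangent to $S$ at $x_G$, take a centered $2^J\times2^J$ grid of spacing $d$. Lift it along the normal direction in $E$ to the hemisphere around $x_G$. This gives $d$-separated points $x_i\in S$, $i\in G$, within distance $2^Jd$ of $x_G$.

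Choose a unit tangent $v_i$ at $x_i$, and define
$$z_i=Q_iv_i,\qquad\psi_i(y)=\frac{\langle y-x_i,v_i\rangle}J\sum_{j=0}^{J-1}\chi\Big(\frac{y-x_i}{2^jd}\Big),\qquad F_G=-\sum_{i\in G}\psi_iz_i.$$
The map $F_G$ is supported in $B(x_G,R_G)$. We have $\|\nabla\psi_i\|\le C$ and $\nabla\psi_i(x_i)=v_i$. The Hessian of the $j$th term of $\psi_i$ vanishes outside the annulus $2^{j-1}d\le\|y-x_i\|\le2^jd$, so
$$\|\nabla^2\psi_i(y)\|\le\frac C{J\max\{d,\|y-x_i\|\}}.$$

A ball of radius $t\ge d$ contains at most $9t^2/d^2$ of the points $x_i$. For the $m$th nearest point to $y$, the maximum above is therefore at least $d\sqrt m/3$. By (15) and (16), the Gram matrix of the $z_i$ has norm at most $2s^2$. Thus
$$\|\nabla^2F_G(y)\|^2\le2s^2\sum_{i\in G}\|\nabla^2\psi_i(y)\|^2\le\frac{Cs^2}{J^2d^2}\sum_{m=1}^n\frac1m\le\frac{Cs^2}{Jd^2}=\frac{C\eta^2}{C_3^2}. \tag{18}$$

**Creating collisions.** The derivative of $\mathrm{id}+F_G$ at $x_i$ sends $v_i$ to
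$$w_i=(v_i-z_i)-\sum_{j\in G,\ j\ne i}\langle\nabla\psi_j(x_i),v_i\rangle z_j.$$
By (15) and (16), $\|\Pi_iw_i\|\le Cs/\sqrt J=C\eta d/C_3$.

Move a short distance from $x_i$ along $S$ in direction $v_i$, to a point $x_i'$ with $0<\|x_i'-x_i\|<d/4$. Put
$$v_i'=\frac{x_i'-x_i}{\|x_i'-x_i\|},\qquad w_i'=v_i'+\frac{F_G(x_i')-F_G(x_i)}{\|x_i'-x_i\|}.$$
If the distance is short enough, then $\|\Pi_iw_i'\|\le2C\eta d/C_3$. Add to $F_G$ the bumps
$$-\chi\Big(\frac{y-x_i}{d/2}\Big)\langle y-x_i,v_i'\rangle\,\Pi_iw_i',\qquad i\in G.$$
Their supports are disjoint and lie in $B(x_G,R_G)$. By (6), their Hessians have norm at most $C\eta/C_3$. Together with (18), this bounds the total Hessian by $\eta$ when $C_3$ is large.

Let $F$ be the sum of these perturbations over all groups. The images of $x_i$ and $x_i'$ under $\mathrm{id}+F$ differ by
$$\|x_i'-x_i\|\,(w_i'-\Pi_iw_i')\in\ker f_i.$$
They are distinct, because $\mathrm{id}+F$ is injective. $\square$

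## C Proof of Lemma 3.5

Since $h\le1/64$, the points $x$ and $y$ have coordinates in a common chart, and these coordinates lie in a closed ball $D\subset U$ of radius $h$.

Fix $a\in D$. The sets $D_s=a+(s/h)(D-a)$, $0<s\le h$, form an increasing family of balls in $D$, and $D_s$ has radius $s$. Integrating the derivative of $\Psi T$ along segments from $a$ and averaging over their endpoints gives
$$\big\|\Psi T(a)-\operatorname{avg}_D\Psi T\big\|_F\le6K\int_0^h\operatorname{avg}_{D_s}g\ ds. \tag{19}$$

By Hölder's inequality and (7), $\operatorname{avg}_{D_s}g_1\le\alpha s^{-1/2}$. So $g_1$ contributes at most $2\alpha\sqrt h$ to the integral.

For $g_2$, put $s_0=\ell r^{-1/K}$ and consider three ranges of $s$. The range $[\ell,h]$ contributes at most $\alpha h$, by (7). The range $(0,s_0]$ contributes at most
$$s_0\sqrt r=\ell r^{1/2-1/K}\le\ell\gamma^{1/K}=h.$$
The range $[s_0,\ell]$ contributes $\int_{D_\ell}g_2w$, where
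$$w=\int_{s_0}^\ell\frac{\mathbf 1_{D_s}}{\omega_Ks^K}\,ds.$$
Because the balls are nested,
$$\int w^2=\frac1{\omega_K}\int_{s_0}^\ell\!\int_{s_0}^\ell\max\{s,s'\}^{-K}\,ds\,ds'\le\frac2{\omega_K}\int_{s_0}^\ell s^{1-K}\,ds.$$
The Cauchy–Schwarz inequality and (7) now give
$$\int_{D_\ell}g_2w\le\alpha\ell\Big(2\int_{r^{-1/K}}^1t^{1-K}\,dt\Big)^{1/2}\le\sqrt2\,\alpha\ell\gamma^{1/K}=\sqrt2\,\alpha h.$$
Here the inner integral is at most $1$ for $K=1$, equals $\frac12\ln r$ for $K=2$, and is at most $r^{1-2/K}$ for $K\ge3$. This is the source of the three cases in $\gamma$.

The integral in (19) is therefore at most $6\alpha\sqrt h$. Applying (19) at the coordinates of both $x$ and $y$ yields
$$\|\Psi(P_x-P_y)\|\le72K\alpha\sqrt h=\epsilon/10.\qquad\square$$

## D Proof of Lemma 3.7

Put $\Delta_m=r/m+\ln(eL/m)/M$. We first show that, with probability at least $1-e^{-N}$, every nonempty set $\mathcal I$ of $m$ indices satisfies
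$$\Big\|\frac1m\sum_{i\in\mathcal I}\Psi_i^{\mathsf T}\Psi_i-I\Big\|\le8\sqrt{\Delta_m}+16\Delta_m. \tag{20}$$

For a unit vector $v$, the variable $\|\Psi_iv\|^2$ has the law of $rX/(X+Y)$, where $X\sim\chi^2_M$ and $Y\sim\chi^2_{N-M}$ are independent. The ratio $X/(X+Y)$ is independent of $X+Y$. Hence $rX/(X+Y)$ is the conditional expectation of $X/M$ given that ratio.

By Jensen's inequality, the moment generating function of $\frac1m\sum_{i\in\mathcal I}\|\Psi_iv\|^2$ is at most that of $\chi^2_{mM}/(mM)$. The Chernoff bounds for chi-squared variables [14, Lemma 1] therefore apply. They show that this average differs from $1$ by more than $2\sqrt u+2u$ with probability at most $2e^{-mMu}$.

Take $u=4\Delta_m$. As in [2], take a union bound over all index sets and over a $1/4$-net of the unit sphere with at most $9^N$ points. Then (20) fails with probability at most
$$\sum_{m=1}^L2\cdot9^N\Big(\frac{eL}m\Big)^me^{-4N}\Big(\frac{eL}m\Big)^{-4m}\le2(9e^{-4})^N\sum_{m\ge1}e^{-3m}\le e^{-N}.$$
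Assume (20) from now on.

(a) Suppose that $m\ge1$ indices satisfy $\|\Psi_iv\|^2>1+s$. Then (20) forces $\Delta_m>s^2/100$. So either $m<200r/s^2$ or $m<eL\,e^{-s^2M/200}$. The same argument applies to the indices with $\|\Psi_iv\|^2<1-s$. Adding the two counts gives (8).

(b) Put $w_m=1+\ln(eL/m)/M$. Applying (20) to the indices of the $m$ largest values gives
$$\sum_{j\le m}t_j^2\le m(5+20\Delta_m)\le20(r+mw_m).$$
Let $m_0$ be the largest $m\le L$ with $mw_m\le r$, or $0$ if there is none. The first bound in (9) follows at once.

For $m>m_0$, the same inequality gives $t_m^2\le40w_m$. Since $M\ge K$, we have $w_m^K\le2^K(eL/m)^{1/2}$. Hence
$$\frac1L\sum_{m>m_0}t_m^{2K}\le\frac{80^K}L\sum_{m=1}^L\Big(\frac{eL}m\Big)^{1/2}\le4\cdot80^K.\qquad\square$$
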